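# The smallest attainable screen ratio for the Lasso-penalized Fine-Gray model with rare events and Gaussian noise covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe screening rule must keep every feature that the Lasso selects. This article finds the number of such features, with exact leading constants, in the Fine-Gray model with $f$ events of interest, $n$ subjects and $p\ge n$ features. We assume that $\log p\ll f\ll n/\log p$, that the weighted risk sets have size of order $n$, and that the features are Gaussian, weakly dependent and unrelated to the outcomes. The result covers every nonrandom penalty $\lambda=\rho\sqrt{2f\log(p/f)}$ with $\rho\in(0,1)$ bounded away from 1. For fixed $\rho$, the Lasso selects $(1+o_P(1))f\log(n/f)$ features, whatever the dimension. For very small $\rho$, it selects $(3/2+o_P(1))f\log(p/f)\log[n/\{f\log(p/f)\}]$. In this setting PSH-SAFE keeps all $p$ features with probability tending to one, while a duality-gap rule run to sufficient accuracy attains the bound.

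**KEYWORDS:** competing risks, Fine-Gray model, Lasso, lower bound, rare events, safe feature screening

## 1 | INTRODUCTION

A screening rule for the Lasso is safe if it discards only features whose fitted coefficients are zero [1]. Wang et al. [2] gave such a rule, PSH-SAFE, for the proportional subdistribution hazards (PSH) model of Fine and Gray [3]. They assessed it by its screen ratio, the fraction of features kept. Rules that use an approximate solution can be much tighter [4–6], but none can keep fewer features than the Lasso selects. The size of the active set therefore fixes how far safe screening can be improved.

We study this size when the event of interest is rare, as in the most heavily censored examples of [2]. Two answers suggest themselves. One is $n$, the general upper bound for continuous designs [7]. The other is $f$, since the information in rare-event data is proportional to the number of events [8, 9].

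Existing theory does not decide between them. Oracle inequalities for the Cox Lasso concern penalties above the noise level [10]. Precise results below that level are available when $n$ and $p$ are proportional, rigorously for least squares [11] and by the replica method for the Cox model [12]. We know of no earlier result giving even the order of the active set below the noise level when $f/n\to0$.

We show that both answers are wrong for weakly dependent Gaussian noise features, under the growth and risk-set conditions (C1) to (C4) below. At moderate penalties the Lasso selects about $\log(n/f)$ features per event. At very small penalties this grows to a product of two logarithms. The proof applies Gordon's inequality [13] in the manner of Stojnic [14] and Thrampoulidis et al. [15]. Bounding sparsity through separate primal and dual comparisons follows Miolane and Montanari [11], and second-order Gaussian comparisons with $p\gg n$ appear in [16]. The new steps are the reduction of the partial likelihood to a problem without covariates and the solution of that problem across the range of penalties.

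Section 2 states the model and the two theorems. Section 3 gives the consequences for screening, and Section 4 discusses limitations. The theorems are proved in the appendices.

## 2 | LIMITS OF SAFE SCREENING FOR THE PENALIZED PSH MODEL

### 2.1 | Preliminaries

We condition on the outcomes throughout. Label the subjects with an observed event of interest $1,\dots,f$, in order of their event times $T_1<\dots<T_f$. At time $T_i$, subject $j$ has weight $w_{ij}=1$ if still under observation. The weight is $\hat G(T_i)/\hat G(T_j)$ after a competing event at $T_j<T_i$, where $\hat G$ estimates the censoring survival function, and it is 0 otherwise. For $j>f$ we use only that $w_{ij}\in[0,1]$ is nonincreasing in $i$, so the Cox model is also covered. Put $W_i=\sum_{j>f}w_{ij}$.

For a linear predictor $\eta\in\mathbb R^n$, the negative pseudo log-partial likelihood is

$$L(\eta)=\sum_{i=1}^f\Big[\log\Big(\sum_{l=i}^fe^{\eta_l}+\sum_{j>f}w_{ij}e^{\eta_j}\Big)-\eta_i\Big]\ge0. \tag{1}$$

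Let $X$ have columns $x_1,\dots,x_p$. A Lasso-PSH estimator $\hat\beta$ attains

$$V=\min_\beta\{L(X\beta)+\lambda\|\beta\|_1\}. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\phi,\bar\Phi$ for the standard normal density and upper tail.

The dual objective is $D(r)=\inf_\eta\{L(\eta)+r^T\eta\}$. Its domain is the polytope $\mathcal P$ of vectors $1_E-U^T\mathbf 1$, where $1_E$ indicates the events and $U$ is an $f\times n$ row-stochastic matrix that vanishes wherever $w_{ij}=0$. As in the dual problem of [2], Jensen's inequality gives

$$D(1_E-U^T\mathbf 1)\ge-\sum_{i,j}u_{ij}\log(u_{ij}/w_{ij}). \tag{3}$$

The function $D$ is continuous on $\mathcal P$, being closed, concave and finite on a polytope, and $L(\eta)=\max_{r\in\mathcal P}\{D(r)-r^T\eta\}$. The residual $\hat r=-\nabla L(X\hat\beta)$ satisfies $D(\hat r)=V$. It also satisfies $|x_k^T\hat r|\le\lambda$, with equality when $\hat\beta_k\ne0$.

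Define

$$A=\log\frac nf,\qquad Q=\log\frac pf,\qquad B=\log\frac n{fQ},\qquad \rho=\frac{\lambda}{\sqrt{2fQ}}.$$

Let $n\to\infty$, and assume the following for a fixed $\kappa\in(0,1)$.

- **(C1)** Given the outcomes, the rows of $X$ are independent $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal, eigenvalues at least $\kappa$, and absolute row sums at most $1/\kappa$.
- **(C2)** $W_f\ge\kappa n$.
- **(C3)** $p\ge n$, $\log p=o(f)$ and $f\log p=o(n)$.
- **(C4)** $\lambda$ does not depend on $X$, and $0<\rho\le1-\kappa$.

Condition (C1) allows the autoregressive correlations used in [2]. Condition (C3) gives $Q\ge A\ge B\to\infty$.

The smallest penalty with $\hat\beta=0$ is $\lambda_{\max}=(1+o_P(1))\sqrt{2f\log p}$, because $\|\nabla L(0)\|^2\sim f$. When $\log f=o(\log p)$, $\rho$ is thus asymptotically the usual ratio $\lambda/\lambda_{\max}$.

### 2.2 | Size of the Lasso-PSH active set

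Give each event a free linear predictor and set the others to zero. With $\ell(v)=L(v,0)$ for $v\in\mathbb R^f$ and $b>0$, consider

$$H(b)=\min_v\{\ell(v)+b\|v\|\}. \tag{4}$$

This problem contains no covariates. It is strictly convex and coercive, so it has a unique solution $v(b)$. Theorem 1, proved in Appendix B, shows that this solution determines the size of the active set.

**Theorem 1** (Active set of Lasso-PSH). *Assume (C1) to (C4). Let $v=v(\rho\sqrt f)$ and*

$$K=\min\Big\{\|v\|_1,\ 2QB\,\frac{\|v\|_1^2}{\|v\|^2}\Big\}. \tag{5}$$

*For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, every solution of (2) satisfies*

$$(1-\varepsilon)K\le\|\hat\beta\|_0\le\#\{k:|x_k^T\hat r|\ge\lambda(1-\delta/Q)\}\le(1+\varepsilon)K.$$

Informally, the fit must lift the events above the other subjects. Spreading this over more features costs more $\ell_1$ norm, but it makes the other subjects' predictors less noisy. The value $K$ balances the two effects.

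Theorem 2, proved in Appendix A, evaluates $K$. Let $\psi=\phi/\bar\Phi$.

**Theorem 2** (Explicit constants). *Assume (C2) to (C4).*

*(i) Suppose $\rho f\to\infty$, and let $z>0$ solve $z^2\{1+z\psi(z)\}=\rho^2A^2$. Then*

$$K\sim f\min\Big\{\frac{A\psi(z)}z,\ \frac4\pi QB\Big\}.$$

*In particular, $K\sim f\log(n/f)$ if $\rho A\to\infty$. If $\rho A\to0$, the first entry of the minimum is asymptotic to $\sqrt{2/\pi}/\rho$.*

*(ii) If $\rho f\to0$, then*

$$K\sim f\min\Big\{\frac f2\log\frac1{\rho f},\ \frac32QB\Big\}.$$

In the remaining window $\rho\asymp1/f$, Theorem 1 still applies, and (A6) determines the constant implicitly.

## 3 | EFFICIENCY OF SCREENING

### 3.1 | The optimal screen ratio

PSH-SAFE discards feature $k$ if

$$\lambda>\max\Big\{\sum_{i\le f}\big(x_{ik}-\min_{j\in R_i}x_{jk}\big),\ \sum_{i\le f}\big(\max_{j\in R_i}x_{jk}-x_{ik}\big)\Big\}, \tag{6}$$

where $R_i$ is the $i$th risk set.

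The Gap Safe rule [4] instead uses some $\beta$ and some $r\in\mathcal P$ with $\|X^Tr\|_\infty\le\lambda$. Let $\Gamma=L(X\beta)+\lambda\|\beta\|_1-D(r)$ be their duality gap. Since $\nabla L$ is $f$-Lipschitz, $\|r-\hat r\|\le\sqrt{2f\Gamma}$. The rule discards $k$ if $|x_k^Tr|+\|x_k\|\sqrt{2f\Gamma}<\lambda$.

**Corollary 1.** *Assume (C1) to (C4).*

*(a) Every safe rule, whatever its cost, has screen ratio at least $(1-o_P(1))K/p$.*

*(b) If $\Gamma=o\{\lambda^2/(nfQ^2)\}$, the Gap Safe rule has screen ratio $(1+o_P(1))K/p$.*

*(c) PSH-SAFE has screen ratio 1 with probability tending to one.*

*Proof.* Part (a) is the lower bound in Theorem 1.

For (b), $\max_k\|x_k\|^2\le2n$ with probability tending to one. Each retained feature then satisfies $|x_k^T\hat r|\ge\lambda-4\sqrt{nf\Gamma}=\lambda\{1-o(1/Q)\}$, so the upper bound applies.

For (c), at least $\kappa n$ subjects belong to every risk set. With probability at least $1-2pe^{-\kappa n\bar\Phi(1)}$, each column takes a value above 1 and a value below $-1$ on these subjects. The two entries of the maximum in (6) then sum to at least $2f$, whereas $\lambda=o(f)$. ∎

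### 3.2 | An ultrahigh dimensional example

Take $f\sim n^a$ and $\log p\sim n^c$ with $0<c<\min(a,1-a)$. Then $QB\sim(1-a-c)\log p\log n=o(f)$, and there are four phases.

**TABLE 1** Fewest features that a safe rule can keep, to first order

| Penalty | Number kept |
|---|---|
| $1/\log n\ll\rho\le1-\kappa$ | $(1-a)f\log n$ |
| $1/(\log p\log n)\ll\rho\ll1/\log n$ | $\sqrt{2/\pi}\,f/\rho$ |
| $1/f\ll\rho\ll1/(\log p\log n)$ | $\frac4\pi(1-a-c)f\log p\log n$ |
| $\rho\ll1/f$ | $\frac32(1-a-c)f\log p\log n$ |

Every entry is $o(n)$, and the last two exceed $f$ by a power of $n$.

## 4 | DISCUSSION

Under (C1) to (C4), the screen ratio of PSH-SAFE can be reduced by the factor $(1+o_P(1))p/K$ and no further. To first order, this limit does not depend on the censoring weights or on the correlations.

The result also bears on massive samples, which [2] names as a next step. Suppose that the subjects without an event of interest are thinned at random, without reweighting, to leave a sample of size $n'$ that still meets the conditions. At fixed $\rho$, the smaller fit selects about $f\log(n'/f)$ features. It must therefore miss at least a fraction $1-\log(n'/f)/\log(n/f)-o_P(1)$ of the full active set. By contrast, such thinning can lose no efficiency in fixed dimension [8].

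The theorems concern Gaussian features with no true signal, at one nonrandom penalty at a time. They do not cover cross-validated penalties or estimated adaptive Lasso weights. The approximations need logarithms to be large, and we have not assessed their accuracy in small samples.

## APPENDIX A. SOLUTION OF PROBLEM (4) AND PROOF OF THEOREM 2

We prove Theorem 2 together with the following lemma.

**Lemma 1.** *Let $b=\rho\sqrt f$ with $\limsup\rho<1$, and let $v=v(b)$. Then $v$ is eventually positive, $\|v\|_1^2\asymp f\|v\|^2$, and $\|v\|_1/f\to\infty$. If $b'\sim b$, then $\|v(b')\|_1\sim\|v\|_1$ and $\|v(b')\|\sim\|v\|$.*

### A.1 | A recursion for the solution

We have $v\ne0$ because $\|\nabla\ell(0)\|\ge\sqrt f\{1-f/(\kappa n)\}>b$. Put

$$S_i=W_i+\sum_{l=i}^fe^{v_l},\qquad\Lambda_i=\sum_{l\le i}S_l^{-1},\qquad\tau=\|v\|/b.$$

Stationarity gives $r_i:=1-e^{v_i}\Lambda_i=v_i/\tau$. Summing over $i$,

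$$M:=\sum_ir_i=\sum_iW_i/S_i\in[\kappa n\Lambda_f,\ n\Lambda_f],\qquad M\le b\sqrt f=\rho f. \tag{A1}$$

The sequence $y_i=-\log\Lambda_i$ is decreasing, and $y_f=\log(n/M)+O(1)\to\infty$. Also $y_i=v_i-\log(1-v_i/\tau)$, an increasing convex function of $v_i$ that vanishes at zero. Hence $v_i$ is positive and decreasing, $v_i\le y_i$, and

$$v_i/v_l\le y_i/y_l\qquad(i\le l). \tag{A2}$$

Since $r_f\le\rho$, we have $v_f=y_f-O(1)\to\infty$, and so $\|v\|_1/f\to\infty$.

Let $P_i=\sum_{l\le i}r_l$, so that $iM/f\le P_i\le M$. Such partial sums also appear in the conjugate of the Cox loss [17]. Put $a_i=\Lambda_iS_{i+1}$ for $i<f$, with $a_0=0$. Direct substitution gives

$$y_i-y_{i+1}=\log(1+1/a_i),\qquad a_i=a_{i-1}+r_i-\Lambda_i(W_i-W_{i+1}).$$

By (C2), it follows that

$$0\le P_i-a_i\le\Lambda_i(W_1-W_{i+1})\le\min\{n\Lambda_i,\ (\kappa^{-1}-1)a_i\}. \tag{A3}$$

Thus $\kappa iM/f\le a_i\le M$. With $d=\log(1+1/M)$, this yields

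$$d\le y_i-y_{i+1}\le\min\Big\{\frac{fd}{\kappa i},\ d+\log\frac f{\kappa i}\Big\}, \tag{A4}$$

$$y_f+(f-i)d\le y_i\le y_f+\kappa^{-1}fd\{1+\log(f/i)\}. \tag{A5}$$

Let $i_0=\lceil f/2\rceil$. By (A2) and (A5), $v_i\le Cv_{i_0}\{1+\log(f/i)\}$ for all $i$. Therefore $\|v\|_1\asymp fv_{i_0}$ and $\|v\|^2\asymp fv_{i_0}^2$, which proves the norm comparison in Lemma 1. It also gives

$$r_{i_0}\asymp\rho,\quad M\asymp\rho f,\quad r_i\le C\rho\{1+\log(f/i)\},\quad y_f=A+\log(1/\rho)+O(1).$$

### A.2 | The four limits

We may pass to subsequences on which $\rho A$ and $\rho f$ converge in $[0,\infty]$. In each case we find asymptotic formulas for both norms that are unchanged when $\rho$ is multiplied by $1+o(1)$. This proves the last assertion of Lemma 1.

*Case 1: $\rho A\to\infty$.* Here $fd=o(A)$ and $v_f\sim y_f\sim A$. By (A2) and (A5), $1\le v_i/v_f\le1+o(1)\{1+\log(f/i)\}$. Thus $\|v\|_1\sim fA$ and $\|v\|^2\sim fA^2$.

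In the other cases $\rho\to0$ and $fd\to\infty$. For $i=\lceil xf\rceil$ with $x\in(0,1)$ fixed, we then have $y_i-v_i\to0$. Moreover $n\Lambda_i\le\kappa^{-1}Me^{-(f-i)d}=o(M)$, so (A3) gives $a_i\sim P_i$.

*Case 2: $\rho A$ is bounded and $\rho f\to\infty$.* Here $v_{i_0}\asymp1/\rho$ and $\tau\asymp\rho^{-2}$. By (A4) and (A5), along a further subsequence $y_{\lceil xf\rceil}/\sqrt\tau$ converges to a locally Lipschitz function $Y$. The convergence is locally uniform on $(0,1]$ and holds in $L^2(0,1)$. The functions $v_{\lceil xf\rceil}/\sqrt\tau$ have the same $L^2$ limit, and $z_0:=Y(1)=\lim A/\sqrt\tau$.

Put $I(x)=\int_0^xY$. Then $P_{\lceil xf\rceil}\sim fI(x)/\sqrt\tau\to\infty$, and the recursion gives $Y'=-1/I$. Hence $YY'=-I'/I$, so $I$ is proportional to $e^{-Y^2/2}$. Since $I(0)=0$, we have $Y(0+)=\infty$. Integrating $dx=-I\,dY$ gives

$$x=\bar\Phi\{Y(x)\}/\bar\Phi(z_0).$$

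So $Y$ has the distribution of a standard normal variable conditioned to exceed $z_0$. In particular, $\int Y=\psi(z_0)$ and $\int Y^2=1+z_0\psi(z_0)$. Because $\rho^2\tau=\|v\|^2/(f\tau)\to\int Y^2$, the number $z_0$ is the limit of the root $z$ in Theorem 2. We obtain

$$\|v\|_1\sim\frac f\rho\,\psi(z_0)\sqrt{1+z_0\psi(z_0)}\sim\frac{fA\psi(z)}z,\qquad\frac{\|v\|_1^2}{f\|v\|^2}\to\frac{\psi(z_0)^2}{1+z_0\psi(z_0)}.$$

*Case 3: $\rho f\to\varrho\in(0,\infty)$.* Here $M\asymp1$, $\tau\asymp f^2$ and $y_f=O(\log n)=o(f)$. Along a subsequence, $M\to m$ and $f^2/\tau\to c$. The same compactness argument, applied to $y_{\lceil xf\rceil}/f$, shows that $P_{\lceil xf\rceil}\to P(x)$ and that $fr_{\lceil xf\rceil}\to P'$ in $L^2$. The limit satisfies

$$P''=-c\log(1+1/P),\qquad P(0)=0,\quad P(1)=m,\quad P'(1)=0.$$

Thus $P'^2=2cF_m(P/m)$, where $F_m(u)=\int_u^1m\log\{1+1/(my)\}\,dy$. Multiplying the identities $1=\int_0^mdP/P'$ and $\varrho^2=\int_0^mP'\,dP$ gives

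$$\varrho^2=m^{3/2}\int_0^1(F_m/m)^{-1/2}\int_0^1F_m^{1/2},\qquad\text{while}\qquad\sqrt{2c}=m\int_0^1F_m^{-1/2}. \tag{A6}$$

As $m$ increases, $F_m$ increases and $F_m/m$ decreases. Hence $\varrho$ determines $m$ and $c$ uniquely. The norms are $\|v\|_1=\tau M\sim f^2m/c$ and $\|v\|=\tau b\sim f^{3/2}\varrho/c$.

*Case 4: $\rho f\to0$.* Here $d\sim\log\{1/(\rho f)\}\to\infty$, $y_f=o(fd)$ and $\max_ir_i\le M\to0$. By (A4), $v_i=(f-i)d+o(fd)$ uniformly in $i$. So $\|v\|_1\sim f^2d/2$ and $\|v\|^2\sim f^3d^2/3$.

It remains to substitute into (5). If $\rho A$ is bounded away from zero, then $\|v\|_1=O(fA)=o(fQB)$ and the first entry is the minimum. In Case 1, $\psi(z)/z\to1$. The ratio $\|v\|_1^2/(f\|v\|^2)$ tends to $2/\pi$ in Case 2 with $z_0=0$, and to $3/4$ in Case 4. Theorem 2 follows. ∎

## APPENDIX B. PROOF OF THEOREM 1

We first locate $V$ up to an error $o_P(\Delta)$, for a scale $\Delta$ defined below. We then show that having too few active features, or too many nearly active ones, moves the value by a multiple of $\Delta$. The abbreviation "whp" means with probability tending to one.

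### B.1 | Comparison inequality and scales

Write $\|\beta\|_\Sigma=\|\Sigma^{1/2}\beta\|$ and $\|y\|_*=\|\Sigma^{-1/2}y\|$. Let $g\sim N(0,I_n)$ and $h\sim N(0,\Sigma)$ be independent. We use Gordon's inequality in the following form, which needs no convexity [11, 13, 15].

**Lemma 2.** *Let $\beta$ and $(r,\xi)$ range over two nonrandom compact sets, and let $F(\beta,r,\xi)$ be continuous and nonrandom. Put $\Psi=F-r^TX\beta$ and $\Psi'=F-\|\beta\|_\Sigma\,g^Tr-\|r\|h^T\beta$. For every $c$,*

$$\Pr(\min_\beta\max_{r,\xi}\Psi<c)\le2\Pr(\min_\beta\max_{r,\xi}\Psi'\le c),$$

$$\Pr(\max_{r,\xi}\min_\beta\Psi>c)\le2\Pr(\max_{r,\xi}\min_\beta\Psi'\ge c).$$

Define $t$ by $2p\bar\Phi(t)=K$. Lemma 1 gives $f\ll K\le2Q^2f$, so $t^2\sim2Q=o(f)$. Put $b=\lambda/t\sim\rho\sqrt f$. From now on $v=v(b)$. By Lemma 1, this changes the norms in (5) only by factors $1+o(1)$. Set

$$R=\|v\|,\quad M=\frac{b\|v\|_1}R\asymp b\sqrt f,\quad\gamma=\frac{\sqrt{2K}}t\to\infty,\quad\Delta=\frac{bR}{t^2},\quad\sigma=\frac{2R}{t^2\gamma},$$

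$$\theta=\sqrt{2B},\qquad\mu=\min(\sigma,\theta),\qquad V_0=H(b)-M\mu^2/2.$$

We have $M\sigma/(b\gamma)=\|v\|_1/K$ and $\{M\theta/(b\gamma)\}^2=t^2B\|v\|_1^2/(R^2K)$. By (5), the smaller of these tends to 1. Consequently

$$M\mu\sim b\gamma,\qquad M\mu^2\le M\mu\sigma\sim2\Delta,\qquad\mu^2\asymp\frac K{fQ}\gg\frac1Q\gg\frac fn. \tag{B1}$$

Passing to subsequences, we assume either that $\sigma$ is bounded, so that $\mu=\sigma$ eventually, or that $\sigma\to\infty$, so that $\mu\to\infty$. For $j>f$, let $\pi_{ij}=w_{ij}/W_i\le1/(\kappa n)$.

### B.2 | Estimates for the features

Put $t_x=t/(1+x/t^2)$, so that $t_x=t-x/t+O(t^{-3})$ for bounded $x$. Let $\Xi$ be the set of $\xi\in[-1,1]^p$ having at least $(1+\varepsilon)K$ entries of modulus at least $1-\delta/t^2$.

**Lemma 3.** *There is $c_\varepsilon\in(0,1)$, depending only on $\varepsilon$ and $\kappa$, such that the following hold.*

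*(a) For fixed $x$, $\min_{\|\xi\|_\infty\le1}\|h-t_x\xi\|_*=\{e^{x/2}+o_P(1)\}\gamma$. Hence $h^T\beta-t_x\|\beta\|_1\le\{e^{x/2}+o_P(1)\}\gamma\|\beta\|_\Sigma$ uniformly in $\beta$.*

*(b) For fixed $x\ge0$, whp $h^T\beta-t_x\|\beta\|_1\le(e^x-c_\varepsilon)^{1/2}\gamma\|\beta\|_\Sigma$ whenever $\|\beta\|_0\le(1-\varepsilon)K$.*

*(c) For each sufficiently small $\delta>0$, whp $\|h-t_x\xi\|_*\ge(1+c_\varepsilon)\gamma$ for all $|x|\le\delta$ and $\xi\in\Xi$.*

*Proof.* Let $\zeta_k=\operatorname{sign}(h_k)(|h_k|-t_x)_+$ and $\alpha_k=(t_x-|h_k|)_+$. Gebelein's inequality [18] states that $|\operatorname{Cov}\{\varphi(h_k),\varphi(h_l)\}|\le|\Sigma_{kl}|\operatorname{Var}\varphi(h_1)$ for square-integrable $\varphi$. Thus $\operatorname{Var}\sum_k\varphi(h_k)\le\kappa^{-1}pE\varphi(h_1)^2$.

Normal tail estimates give $pE\zeta_1^2\sim e^x\gamma^2$ and $pE\zeta_1^4=O(K/t^4)$. By Chebyshev's inequality, for fixed $a$,

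$$\#\{k:|h_k|>t-(a+o(1))/t\}=\{e^a+o_P(1)\}K,\qquad\|\zeta\|^2=\{e^x+o_P(1)\}\gamma^2. \tag{B2}$$

Let $\nu=(\Sigma-I)\zeta$ and $J=\{k:|\nu_k|>\alpha_k/2\}$. Write $\nu_J$ for $\nu$ with its other entries set to zero. Jensen's inequality, with weights $\kappa|\Sigma_{kl}|$ of total at most 1, gives

$$\nu_k^21_{\{k\in J\}}\le(3|\nu_k|-\alpha_k)_+^2\le\frac9\kappa\sum_{l\ne k}|\Sigma_{kl}|\,\zeta_l^2\,1\{|h_k|\ge t_x-3|\zeta_l|/\kappa\}.$$

By (C1), $|\Sigma_{kl}|\le1-\kappa$ for $k\ne l$. Given $h_l$ with $|\zeta_l|\le1$, the variable $h_k$ is therefore normal with variance at most 1 and mean of modulus at most $(1-\kappa)(t_x+1)$. The last indicator then has conditional expectation $o(1)$, uniformly. Also $E[\zeta_l^2;|\zeta_l|>1]=o(E\zeta_l^2)$. Summing over $k$ gives $\|\nu_J\|=o_P(\gamma)$.

Put $h^\circ=h-\zeta-(\nu-\nu_J)$. Then

$$h=\Sigma\zeta+h^\circ-\nu_J,\qquad|h_k^\circ|\le t_x-\alpha_k/2,\qquad h_k^\circ=t_x\operatorname{sign}\zeta_k\ \text{ if }\zeta_k\ne0.$$

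Moreover $\|\zeta\|_\Sigma^2=\|\zeta\|^2+\zeta^T\nu_J=\{e^x+o_P(1)\}\gamma^2$. For $\|y\|_\infty\le t_x$ we have $\zeta^T(h^\circ-y)\ge0$, so

$$\|h+\nu_J-y\|_*^2\ge\|\zeta\|_\Sigma^2+\kappa\|h^\circ-y\|^2, \tag{B3}$$

with equality at $y=h^\circ$. This proves (a).

For (b), we have $h^T\beta-t_x\|\beta\|_1\le\zeta^T\Sigma\beta+o_P(\gamma)\|\beta\|_\Sigma$, and

$$\frac{(\zeta^T\Sigma\beta)^2}{\|\beta\|_\Sigma^2}=\|\zeta\|_\Sigma^2-\min_a\|\zeta-a\beta\|_\Sigma^2\le\|\zeta\|_\Sigma^2-\kappa\sum_{k:\beta_k=0}\zeta_k^2.$$

By (B2), whp at least $(1-\varepsilon/2)K$ entries of $\zeta$ have modulus at least $\varepsilon/(4t)$. At least $\varepsilon K/2$ of these lie outside the support of $\beta$. The last sum is therefore at least $\varepsilon^3\gamma^2/64$.

For (c), use the construction at level $t_{-\delta}$ and take $y=t_x\xi$. At least $(1+\varepsilon)K$ indices have $|y_k|\ge t_{-\delta}-4\delta/t$. By (B2), whp at most $(1+\varepsilon/2)K$ indices have $\alpha_k\le\varepsilon/(4t)$. If $\delta\le\varepsilon/64$, at least $\varepsilon K/2$ indices thus have $|y_k-h_k^\circ|\ge\varepsilon/(16t)$. The right side of (B3) is then at least $\{e^{-\delta}+\kappa\varepsilon^3/1024-o_P(1)\}\gamma^2$. This proves (c) for small $\delta$. ∎

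### B.3 | Estimates for the subjects

The truncation at $\theta$ in the next two lemmas is the device familiar from the random energy model [19].

**Lemma 4.** *There is $u=u(g)\in\mathbb R^n$ with $\|u\|=\{1+o_P(1)\}R$ and*

$$L(\sigma g+u)+b\|u\|\le V_0+2\Delta+o_P(\Delta).$$

*Proof.* Let $s=\mu\sigma-\mu^2/2$. For $j>f$, put $\tilde g_j=g_j$ if $\sigma$ is bounded and $\tilde g_j=\min(g_j,\theta)$ otherwise. Define

$$u_i=v_i+s-\sigma g_i\quad(i\le f),\qquad u_j=\sigma(\tilde g_j-g_j)\quad(j>f).$$

Put $q_i=W_i/S_i$, so that $\sum_iq_i=M$ by (A1). The function $L$ is invariant under common shifts and the logarithm is concave, so

$$L(\sigma g+u)\le\ell(v)+\sum_iq_i\sum_{j>f}\pi_{ij}(e^{\sigma\tilde g_j-s}-1).$$

If $\sigma$ is bounded, each inner sum has mean zero and variance $O(\mu^2/n)$. The last term is then $O_P(M\mu/\sqrt n)=o_P(\Delta)$, by (B1).

If $\sigma\to\infty$, use $\sigma\tilde g_j\le\mu g_j+(\sigma-\mu)\theta$, which gives $Ee^{\sigma\tilde g_j}\le e^s$. The last term is then at most $O_P(M)=o_P(\Delta)$.

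Next, (B1) gives $s=O\{R/(t^2\sqrt f)\}$. We claim that

$$\|u\|^2=R^2+2s\|v\|_1+o_P(R^2/t^2).$$

Since $R^2/t^2=\sigma^2K/2=\sigma R\gamma/2$, the omitted event terms $s^2f$, $O_P(\sigma^2f)$ and $O_P(\sigma R)$ are negligible. The other subjects contribute only when $\sigma\to\infty$. Their expected contribution is at most $\sigma^2ne^{-\theta^2/2}=\sigma^2fQ=o(\sigma^2K)$, again by (B1).

Hence $b\|u\|=bR+Ms+o_P(\Delta)$. Finally, $\ell(v)+bR+Ms=V_0+M\mu\sigma$ and $M\mu\sigma\sim2\Delta$. ∎

**Lemma 5.** *For fixed $x\in\mathbb R$ and $\delta\in(0,1)$, there is $r'=r'(g)\in\mathcal P$ with*

$$D(r')\ge V_0+\{x-o_P(1)\}\Delta,\quad-g^Tr'\ge\{1-\delta-o_P(1)\}b\gamma,\quad\|r'\|=b\Big\{1+\frac{x+o_P(1)}{t^2}\Big\}.$$

*Proof.* Let $b'=b(1+x/t^2)$ and $v'=v(b')$, and define $S_i'$, $q_i'$ and $M'$ accordingly. By Lemma 1, $M'\sim M$ and

$$H(b')\ge H(b)+(b'-b)\|v'\|=H(b)+\{x+o(1)\}\Delta.$$

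Put $\mu'=(1-\delta)\mu$. Let $\omega_j=e^{\mu'g_j-\mu'^2/2}$ if $\sigma$ is bounded and $\omega_j=1\{g_j>\mu'\}/\bar\Phi(\mu')$ otherwise. In both cases $E\omega_j=1$ and $E\omega_j^2=o(e^B)$. Define

$$Z_i=\sum_{j>f}\pi_{ij}\omega_j,\qquad Y_i=\sum_{j>f}\pi_{ij}\omega_jg_j,\qquad\mathcal K_i=\sum_{j>f}\frac{\pi_{ij}\omega_j}{Z_i}\log\frac{\omega_j}{Z_i}.$$

We claim that, uniformly in $i$,

$$Z_i=1+o_P(1),\qquad Y_i/Z_i\ge\{1-o_P(1)\}\mu',\qquad\mathcal K_i=\{1+o_P(1)\}\mu'^2/2. \tag{B4}$$

Suppose that $\sigma$ is bounded. Summing variances over $i$ and using (B1) gives $\max_i|Z_i-1|=O_P(\mu\sqrt{f/n})=o_P(\mu^2)$ and $\max_i|Y_i-\mu'|=O_P(\sqrt{f/n})=o_P(\mu)$. Then (B4) follows from $\mathcal K_i=\mu'Y_i/Z_i-\mu'^2/2-\log Z_i$.

Suppose that $\sigma\to\infty$. Then $\sum_i\operatorname{Var}Z_i=o(fe^B/n)=o(1)$. Also $Y_i\ge\mu'Z_i$ and $\mathcal K_i=-\log\bar\Phi(\mu')-\log Z_i$. So (B4) holds again.

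On the event $\min_iZ_i\ge1/2$, define $U$ by

$$u_{il}=e^{v_l'}/S_i'\quad(i\le l\le f),\qquad u_{ij}=q_i'\pi_{ij}\omega_j/Z_i\quad(j>f),$$

with other entries zero, and let $r'=1_E-U^T\mathbf 1$. Off this event choose $r'\in\mathcal P$ arbitrarily. The first $f$ entries of $r'$ form the nonrandom vector $b'v'/\|v'\|$.

The right side of (3) equals $H(b')-\sum_iq_i'\mathcal K_i$. With (B1) and (B4), this gives the first assertion. The second follows from $-g^Tr'=\sum_iq_i'Y_i/Z_i+O_P(b)$ and $\gamma\to\infty$. For the third, $|r_j'|\le2M'\omega_j/(\kappa n)$ when $j>f$, so

$$\sum_{j>f}r_j'^2=o_P(M^2e^B/n)=o_P(b^2/t^2).\qquad∎$$

### B.4 | Completion of the proof

*Primal comparison.* Apply the first inequality of Lemma 2 with $F=D(r)+\lambda\|\beta\|_1$ and $r\in\mathcal P$. Let $\beta$ range over $\{\lambda\|\beta\|_1\le L(0)\}$, which contains every solution of (2).

Take $r'$ from Lemma 5. Whp $\lambda\ge\|r'\|t_{x+\delta}$, and then

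$$\max_r\Psi'\ge D(r')-\|\beta\|_\Sigma\,g^Tr'-\|r'\|\big(h^T\beta-t_{x+\delta}\|\beta\|_1\big). \tag{B5}$$

For any $x<0$, choose $\delta$ so that $e^{(x+\delta)/2}<1-\delta$. By Lemmas 3(a) and 5, whp the right side of (B5) is at least $D(r')$ for every $\beta$. As $x<0$ is arbitrary,

$$V\ge V_0-o_P(\Delta). \tag{B6}$$

Now add the restriction $\|\beta\|_0\le(1-\varepsilon)K$. Take $x=\delta>0$ so small that $e^{2\delta}-c_\varepsilon<(1-\delta)^2$. By Lemma 3(b), the right side of (B5) is again at least $D(r')$. So there is $c_1>0$ such that whp, throughout the restricted set,

$$L(X\beta)+\lambda\|\beta\|_1\ge V_0+c_1\Delta. \tag{B7}$$

*Dual comparison.* For a compact set $\mathcal A\subset[-1,1]^p$, define

$$T(\mathcal A)=\max_{r\in\mathcal P,\ \xi\in\mathcal A}\ \min_{\|\beta\|_\Sigma=\sigma}\{D(r)+\lambda\xi^T\beta-r^TX\beta\}.$$

Put $\hat\xi=X^T\hat r/\lambda$. If $\hat\xi\in\mathcal A$, then $T(\mathcal A)\ge D(\hat r)=V$.

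In the comparison problem of Lemma 2, the inner minimum equals

$$D(r)-\sigma g^Tr-\sigma\big\|\,\|r\|h-\lambda\xi\,\big\|_*.$$

By the definition of $D$, the first two terms are together at most $L(\sigma g+u)+\|r\|\|u\|$. Write $\|r\|=b(1+x/t^2)$ and $N(x,\xi)=\gamma^{-1}\|(1+x/t^2)h-t\xi\|_*$. Since $\sigma b\gamma=2\Delta$, Lemma 4 bounds the inner minimum by

$$V_0+o_P(\Delta)+\Delta\big[2+\{1+o_P(1)\}x-2N(x,\xi)\big], \tag{B8}$$

where the $o_P$ terms do not depend on $x$ or $\xi$.

The maximum of the bracket over $\xi\in[-1,1]^p$ is concave in $x$, because $N$ is jointly convex. By Lemma 3(a), it converges in probability at each fixed $x$ to $2+x-2e^{x/2}$. This limit is zero at $x=0$ and negative elsewhere. By concavity, for each $\delta>0$ the bracket is whp below a negative constant on the whole region $|x|\ge\delta$.

For $|x|\le\delta$, Lemma 3(a) at level $t_{-\delta}$ bounds the bracket by $2+\delta-2e^{-\delta/2}+o_P(1)$. As $\delta$ is arbitrary, Lemma 2 gives

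$$V\le T([-1,1]^p)\le V_0+o_P(\Delta). \tag{B9}$$

If also $\xi\in\Xi$, Lemma 3(c) bounds the bracket on $|x|\le\delta$ by $\delta-2c_\varepsilon+o_P(1)$. So for a sufficiently small $\delta$ there is $c_2>0$ such that whp

$$T(\Xi)\le V_0-c_2\Delta. \tag{B10}$$

*Conclusion.* By (B7) and (B9), whp no solution has $\|\hat\beta\|_0\le(1-\varepsilon)K$. By (B6) and (B10), whp $\hat\xi\notin\Xi$. That is, fewer than $(1+\varepsilon)K$ features have $|x_k^T\hat r|\ge\lambda(1-\delta/t^2)$, and these include all active features. Since $t^2\le3Q$ eventually, Theorem 1 holds with $\delta/3$ in place of $\delta$. ∎
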